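\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Stopping Time Asymptotics\\ in Sequential Classification of Misinformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that follows a message through a social network would like to label it after as few reposts as possible. Toma and Huleihel modeled the reposts as Markov chains running along the paths of a cascade. Their main theorem says that, to first order, the multihypothesis sequential probability ratio test needs $\log(1/a)/D$ observations, both almost surely and in the mean. Here $a$ is the error parameter and $D$ is the divergence rate to the nearest wrong hypothesis. We give a short, self-contained proof. A telescoping identity traps the posterior log-odds between two straight lines, and both limits are read off from the points where these lines meet the threshold. The argument needs weaker separation between the hypotheses and gives all moments. We also make explicit two conditions that the original proof uses tacitly, and show that the statement is false without either one.
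\end{abstract}

\section{Introduction}

A false message does more harm the longer it circulates, so a misinformation classifier is judged by its delay as well as by its accuracy. Toma and Huleihel \cite{TH} studied this tradeoff when there are several possible labels. In their model each repost has a type, and the types along each path of the cascade form a Markov chain whose kernel depends on the label. Their main result \cite[Theorem 3]{TH} gives the first-order delay of the multihypothesis sequential probability ratio test (MSPRT).

The formula has a simple explanation. The log-odds of the true label grow with slope $D$, so they reach a high level $b$ at about time $b/D$. The purpose of this paper is to give a proof that stays close to this explanation.

\paragraph{Related work.} Baum and Veeravalli \cite{BV} found the asymptotic delay of the MSPRT for i.i.d.\ data, and the proof in \cite{TH} follows their plan. It has five components: an equipartition property derived from the ergodic theorem, a $\chi^2$ estimate showing that the stopping time diverges, the analysis of a one-sided stopping time, a bound on the error probabilities, and a Hellinger tail bound used for uniform integrability.

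A second route is the general theory of sequential tests for dependent data, begun by Lai \cite{Lai} and developed in \cite{DTV,FT,Tar}. The most economical version we know is that of \cite{FT,Tar}. There the moments of the stopping time are bounded from below by a change of measure, error bounds and a maximal estimate, and from above by summing tail probabilities. These results assume that the normalized log-likelihood ratios converge, at a suitable rate, to finite limits. On a cascade that convergence still has to be proved, and \cite{TH} allows some of the limits to be infinite. For trees of general shape, Weibel \cite{Wei} proves an ergodic theorem in $L^2$.

The tools used below are classical. Writing an additive functional as a martingale plus a telescoping term goes back to Gordin \cite{Gor}. For a single Markov chain this is done with the Poisson equation, which was used for concentration by Glynn and Ormoneit \cite{GO} and in sequential analysis in \cite{Mou,Set}. Our Lemma~\ref{lem:mart} is the Hoeffding--Azuma argument \cite{Azu}. The largest excess of a random walk over a line was studied by Chow and Lai \cite{CL}, and inverting a strong law to locate a first passage time is standard in renewal theory.

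\paragraph{Main contributions.} We reduce the whole theorem to one estimate: the largest excess of the log-odds outside a thin cone around the line of slope $D$ has finite moments. This single random variable rules out wrong decisions, bounds the stopping time from both sides, and dominates it. The estimate holds on a cascade because the telescoping costs only a constant per path. We use no ergodic theorem, change of measure, error bound, or Hellinger or $\chi^2$ computation. The complete proof is Subsection~\ref{sec:main}, and its inputs are linear algebra, the inequality $e^t\le 1+t+t^2$ for $|t|\le1$, and dominated convergence. Two complementary results, which that proof does not need, clarify the range in which the original statement is valid.

\paragraph{Notation.} We write $[M]=\{0,\ldots,M-1\}$, $Z_1^n=(Z_1,\ldots,Z_n)$ and $\|a\|_\infty=\max_m a_m$. Logarithms are natural, with $0\log(0/q)=0$ and $\log(p/0)=+\infty$ for $p>0$.

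\section{Problem Definition}

This section recalls the edge-based model of \cite{TH} and lists the assumptions.

\subsection{Information flow model}

The cascade is a fixed infinite tree rooted at the source. Its edges are numbered $1,2,\ldots$ in the order of observation, so that each edge either leaves the source or continues an earlier edge, called its parent. Edge $i$ has a type $Z_i$ in a finite set $\calZ$. Let $A_i$ be the type of its parent, and put $A_i=*$ if edge $i$ leaves the source. Let $\calP_n$ be a partition of the first $n$ edges into directed paths. Any such partition may be used.

There are $M\ge2$ hypotheses $\calH_m$, with priors $\pi_m>0$. Hypothesis $\calH_m$ specifies an irreducible, possibly periodic, kernel $\alpha_m$ on $\calZ$ and an initial law $\eta_m$. With the convention $\alpha_m(\cdot|*)\triangleq\eta_m$, the likelihood is
\begin{equation}
f_m(Z_1^n)=\prod_{i=1}^n\alpha_m(Z_i|A_i).
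\end{equation}
Thus, under the corresponding measure $\bP_m$, the law of $Z_i$ given $Z_1^{i-1}$ is $\alpha_m(\cdot|A_i)$.

\subsection{Problem statement}

\paragraph{Sequential decision rule.} Given $a\in(0,1)^M$, the MSPRT stops at time
\begin{equation}
\T\triangleq\inf\Big\{n\ge1:\ \Pi_n^{(m)}\ge\frac1{1+a_m}\text{ for some }m\Big\},
\qquad
\Pi_n^{(m)}\triangleq\frac{\pi_mf_m(Z_1^n)}{\sum_j\pi_jf_j(Z_1^n)},
\end{equation}
and accepts the hypothesis that reached its threshold. From now on the true hypothesis $\calH_k$ is fixed, and all probabilities and expectations refer to $\bP_k$. Let $\mu$ be the stationary law of $\alpha_k$, which is positive by irreducibility, and set
\begin{equation}
D_j\triangleq\sum_{x,y\in\calZ}\mu(x)\alpha_k(y|x)\log\frac{\alpha_k(y|x)}{\alpha_j(y|x)}\in[0,\infty],
\qquad D\triangleq\min_{j\ne k}D_j .
\end{equation}
We seek the behavior of $\T$ as $\|a\|_\infty\to0$, with no restriction on the relative sizes of the $a_m$.

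\paragraph{Assumptions.} On a finite alphabet, the standing Hellinger assumption and the $\chi^2$ assumption of \cite{TH} say the following about $\calH_k$.
\begin{itemize}
\item[(H)] For all $j\ne k$ and $x\in\calZ$, we have $\alpha_j(\cdot|x)\ne\alpha_k(\cdot|x)$. For some $j\ne k$, we have $\alpha_k(\cdot|x)\ll\alpha_j(\cdot|x)$ for all $x\in\calZ$.
\end{itemize}
These imply $0<D<\infty$, which is all that our proof needs from them. Two further conditions do not appear in the statement of \cite[Theorem 3]{TH}, but stronger forms of both are used in its proof.
\begin{itemize}
\item[(C1)] The average path length diverges, that is, $|\calP_n|=o(n)$.
\item[(C2)] Almost surely, there is an index $J\ne k$ with $D_J=D$ and $f_J(Z_1^n)>0$ for all $n$.
\end{itemize}
The proof of \cite[Lemma 1]{TH} applies the ergodic theorem on every path of $\calP_n$, and so takes all the paths to be long. This requirement is written out in \cite[Lemma 4]{TH}. Condition (C1) asks for it only on average. It is automatic when the paths meet only at a source with finitely many followers, as in \cite[Fig.~3]{TH}.

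Since $D<\infty$, condition (C2) concerns only the initial laws, and it holds if $\eta_k\ll\eta_j$ for one nearest hypothesis $j$. The likelihood computations in \cite{TH} treat the first edge of a path as an ordinary transition, and under that convention (C2) is automatic.

\section{Main Results}

Our first statement is the main theorem of \cite{TH}, with (H) relaxed and with convergence of all moments.

\begin{theorem}[Asymptotic stopping time]\label{th:main}
Suppose that $0<D<\infty$ and that (C1) and (C2) hold. Then, as $\|a\|_\infty\to0$,
\begin{equation}\label{eq:limit}
\frac{\T}{-\log a_k}\longrightarrow\frac1D
\end{equation}
almost surely and in $L^r(\bP_k)$ for every $1\le r<\infty$. In particular, $\bE_k[\T]/(-\log a_k)\to1/D$.
\end{theorem}

In \cite{TH}, long paths serve only to show that the parent types occur with their stationary frequencies. This can also happen on cascades that violate (C1), and our argument covers all such cases as well. Let $N_n(x)$ be the number of $i\le n$ with $A_i=x$.

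\begin{theorem}[Cascades of arbitrary shape]\label{th:general}
Suppose that (H) and (C2) hold, and that $N_n(x)/n\to\mu(x)$ almost surely for every $x\in\calZ$. Then the conclusion of Theorem~\ref{th:main} holds.
\end{theorem}

The last result shows that (H) alone does not imply \eqref{eq:limit}.

\begin{theorem}[Necessity of the conditions]\label{th:nec}
\leavevmode
\begin{enumerate}
\item[(a)] Take any cascade made of paths that meet only at the source, and let $\calP_n$ be the partition into these paths. If (C1) fails, there is a model satisfying (H) and (C2) for which both the almost sure limit and the limit of the mean are false.
\item[(b)] If $0<D<\infty$ and (C1) holds, but (C2) fails, then the almost sure limit is false.
\end{enumerate}
\end{theorem}

Thus, among unions of disjoint paths from the source, Theorem~\ref{th:main} covers exactly those cascades on which the formula is valid for all models.

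\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

Call a random sequence $(Y_n)_{n\ge0}$ \emph{negligible} if, for every $\eps>0$, the nonnegative variable
\[
\sup_{n\ge0}\,\big(|Y_n|-\eps n\big)
\]
has finite moments of all orders. This implies $Y_n/n\to0$ almost surely. Deterministic $o(n)$ sequences are negligible. If $Y_n$ and $Y_n'$ are negligible, then so is any sequence bounded in absolute value by $|Y_n|+|Y_n'|$, as one sees by using $\eps/2$ for each.

For a function $u:(\calZ\cup\{*\})\times\calZ\to\mathbb{R}$, write
\[
S_n(u)\triangleq\sum_{i=1}^n u(A_i,Z_i),\qquad \bar u(x)\triangleq\sum_{y\in\calZ}\alpha_k(y|x)u(x,y).
\]

\begin{lemma}[Centered sums]\label{lem:mart}
If $\bar u\equiv0$, then $S_n(u)$ is negligible.
\end{lemma}

\begin{proof}
We may assume that $|u|\le1$ and $\eps\le1$. Put $s=\eps/2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\bE_k[e^{\pm su(A_i,Z_i)}\,|\,Z_1^{i-1}]\le1+s^2\le e^{s^2}$. Hence $\bE_k e^{s|S_n(u)|}\le2e^{ns^2}$, and
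\[
\bE_k\sup_{n\ge0}e^{s(|S_n(u)|-\eps n)}\le\sum_{n\ge0}2e^{ns^2-2ns^2}<\infty.\qedhere
\]
\end{proof}

The next lemma concerns the log-odds of the true hypothesis,
\begin{equation}\label{eq:X}
X_n\triangleq\log\frac{\Pi_n^{(k)}}{1-\Pi_n^{(k)}}=-\log\sum_{j\ne k}\frac{\pi_jf_j(Z_1^n)}{\pi_kf_k(Z_1^n)} .
\end{equation}

\begin{lemma}[Linear growth of the log-odds]\label{lem:odds}
If $D<\infty$ and (C1) and (C2) hold, then $X_n-nD$ is negligible.
\end{lemma}

\begin{proof}
For $j\ne k$, let
\[
g_j(x,y)\triangleq\min\Big\{K,\ \log\frac{\alpha_k(y|x)}{\alpha_j(y|x)}\Big\},
\qquad m_j\triangleq\sum_{x\in\calZ}\mu(x)\bar g_j(x).
\]
Pairs with $\alpha_k(y|x)=0$ almost surely never occur, and we set $g_j=0$ on them. Take the constant $K$ so large that only infinite logarithms are truncated. Then $m_j=D_j$ when $D_j<\infty$. When $D_j=\infty$, the value $m_j$ tends to infinity with $K$, so we can fix $K$ with $m_j>D$ for all such $j$.

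We have $f_j/f_k\le e^{-S_n(g_j)}$ for every $j\neq k$, with equality for the index $J$ in (C2). With $c\triangleq-\log\min_m\pi_m$, formula \eqref{eq:X} therefore gives
\begin{equation}\label{eq:minmax}
\min_{j\ne k}S_n(g_j)-c\le X_n\le S_n(g_J)+c .
\end{equation}
Since $m_j\ge D=m_J$, it follows that
\begin{equation}\label{eq:reduce}
|X_n-nD|\le c+\sum_{j\ne k}|S_n(g_j)-nm_j| .
\end{equation}

It remains to show that each summand is negligible. Fix $j$. By irreducibility and the maximum principle, the operator $h\mapsto h-\sum_y\alpha_k(y|\cdot)h(y)$ on $\mathbb{R}^{\calZ}$ vanishes only on constants. Its range is thus a hyperplane, which by stationarity is the set of functions of $\mu$-mean zero. So there is a solution $h$ of the Poisson equation
\[
h(x)-\sum_{y\in\calZ}\alpha_k(y|x)h(y)=\bar g_j(x)-m_j,\qquad x\in\calZ .
\]
Define $h(*)$ by the same equation. Then $u(x,y)\triangleq g_j(x,y)-m_j+h(y)-h(x)$ satisfies $\bar u\equiv0$, and
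\begin{equation}\label{eq:tele}
S_n(g_j)-nm_j=S_n(u)+\sum_{i=1}^n\big[h(A_i)-h(Z_i)\big].
\end{equation}
The first term on the right is negligible by Lemma~\ref{lem:mart}. The second telescopes along each path of $\calP_n$, so its absolute value is at most $2\|h\|_\infty|\calP_n|=o(n)$.
\end{proof}

To prove the theorem, put $b\triangleq-\log a_k$ and fix $0<\eps<D$. By Lemma~\ref{lem:odds}, the variable $W\triangleq\sup_{n\ge0}(|X_n-nD|-\eps n)$ has all moments. It does not depend on $a$, and
\begin{equation}\label{eq:lines}
(D-\eps)n-W\le X_n\le(D+\eps)n+W\qquad\text{for all }n\ge0 .
\end{equation}
Hypothesis $\calH_k$ reaches its threshold exactly when $X_n\ge b$, so the lower line gives
\begin{equation}\label{eq:upper}
\T\le1+\frac{b+W}{D-\eps}.
\end{equation}
If a hypothesis $j\ne k$ reaches its threshold, then $\Pi_n^{(k)}\le a_j/(1+a_j)$, that is, $X_n\le\log a_j$. Since $X_n\ge-W$, this cannot happen once $\|a\|_\infty<e^{-W}$. In that case $X_\T\ge b$, and the upper line gives
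\begin{equation}\label{eq:lower}
\T\ge\frac{b-W}{D+\eps}.
\end{equation}
Divide \eqref{eq:upper} and \eqref{eq:lower} by $b$, let $\|a\|_\infty\to0$, and then let $\eps\to0$ along a sequence. This proves \eqref{eq:limit} almost surely. For $b\ge1$, inequality \eqref{eq:upper} bounds $\T/b$ by the fixed variable $1+(1+W)/(D-\eps)$, so dominated convergence gives \eqref{eq:limit} in every $L^r$. \qed

\subsection{Proof of Theorem~\ref{th:general}}

We keep the notation above. Inequalities \eqref{eq:minmax} and \eqref{eq:reduce} did not use (C1). The number of source edges, $N_n(*)=n-\sum_{x\in\calZ}N_n(x)$, is deterministic, and it is $o(n)$ by assumption. Lemma~\ref{lem:mart}, applied to $g_j(x,y)-\bar g_j(x)$, therefore shows that
\begin{equation}\label{eq:freq}
S_n(g_j)-\sum_{x\in\calZ}N_n(x)\bar g_j(x)\quad\text{is negligible.}
\end{equation}
Hence $S_n(g_j)/n\to m_j$ almost surely, and by \eqref{eq:reduce} the variable $W$ is almost surely finite. This is enough for \eqref{eq:upper}, \eqref{eq:lower} and the almost sure limit.

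For the moments, note that every row divergence is positive by (H). After enlarging $K$, we thus have $\gamma\triangleq\min_{j\ne k,\,x\in\calZ}\bar g_j(x)>0$. By \eqref{eq:minmax} and \eqref{eq:freq}, $X_n\ge\gamma n/2-W'$ for all $n$, where $W'\ge0$ has all moments. So $\T\le1+2(b+W')/\gamma$, and dominated convergence applies as before. \qed

\subsection{Proof of Theorem~\ref{th:nec}}

(a) Take $M=2$, $k=0$, equal priors and $\calZ=\{0,1\}$. Let both rows of $\alpha_0$ be uniform, and let
\[
\alpha_1(\cdot|0)=\big(\tfrac13,\tfrac23\big),\qquad
\alpha_1(\cdot|1)=\big(\tfrac14,\tfrac34\big),\qquad
\eta_m=\alpha_m(\cdot|0).
\]
Then (H) and (C2) hold. The two row divergences are $d_0=\frac12\log\frac98$ and $d_1=\frac12\log\frac43$, and $D=(d_0+d_1)/2>d_0$.

Under $\bP_0$ the types are i.i.d.\ and uniform. Of the first $n$ edges, $|\calP_n|$ leave the source, and the others have distinct parents. By Lemma~\ref{lem:mart} and the strong law of large numbers, almost surely
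\[
X_n=\phi(n)+o(n),\qquad \phi(n)\triangleq d_0|\calP_n|+D\,(n-|\calP_n|).
\]
The function $\phi$ increases to infinity. Since (C1) fails, there are $\theta>0$ and $n_t\to\infty$ with $\phi(n_t)\le(D-2\theta)n_t$. Put $b_t=(D-\theta)n_t$ and $a_0=a_1=e^{-b_t}$. Almost surely, for all large $t$, we have $|X_n|<b_t$ for every $n\le n_t$, and so $\T>n_t$. Therefore $\liminf_t\T/b_t\ge1/(D-\theta)>1/D$. By Fatou's lemma, the same bound holds for $\bE_0[\T]/b_t$.

(b) On an event of positive probability, every $j\neq k$ with $D_j=D$ has $f_j(Z_1^n)=0$ for all large $n$. Every other $j\ne k$ has $m_j>D$, and $S_n(g_j)/n\to m_j$ by \eqref{eq:tele}, whose analysis did not use (C2). By \eqref{eq:X}, there is then a constant $D'>D$ such that, on this event, $X_n\ge D'n$ for all large $n$. Hence $\limsup\T/b\le1/D'<1/D$ there. \qed

\section{Conclusion}

The first-order delay of the MSPRT on a Markov cascade follows from the two lines in \eqref{eq:lines}, and the shape of the cascade enters only through the telescoping sum in \eqref{eq:tele}. We close with two further consequences, both under (C1) and (C2).

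First, the Hellinger condition displayed in \cite[Theorem 3]{TH} involves only one alternative, whereas the standing assumption there involves all of them. If only the displayed condition is kept, then $D=0$ is possible, and both limits remain true with $1/0=\infty$. Indeed, Lemma~\ref{lem:odds} still gives $X_n\le\eps n+W$. The nonnegative supermartingale $e^{-X_n}$ is almost surely bounded, which excludes wrong decisions for small $\|a\|_\infty$. So $\T\ge(b-W)/\eps$ eventually, for every $\eps>0$, and Fatou's lemma handles the mean.

Second, suppose that the posterior is replaced by any probability vector whose ratios stay within a constant factor $\xi$ of the likelihood ratios. Its log-odds differ from $X_n$ by a bounded amount, so Theorem~\ref{th:main} holds for the resulting rule with the same proof. On finite alphabets this gives the result for the neural network rule in \cite[Theorem 6]{TH}, without the additional limit $\xi\to1$. We make no claim about the continuous alphabets also considered there.

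\begin{thebibliography}{99}

\bibitem{TH} D.~Toma and W.~Huleihel, ``Sequential classification of misinformation,'' arXiv:2409.04860, 2024.

\bibitem{BV} C.~W. Baum and V.~V. Veeravalli, ``A sequential procedure for multihypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, pp.~1994--2007, 1994.

\bibitem{Lai} T.~L. Lai, ``Asymptotic optimality of invariant sequential probability ratio tests,'' \emph{Ann. Statist.}, vol.~9, no.~2, pp.~318--333, 1981.

\bibitem{DTV} V.~P. Dragalin, A.~G. Tartakovsky, and V.~V. Veeravalli, ``Multihypothesis sequential probability ratio tests, Part I: Asymptotic optimality,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7, pp.~2448--2461, 1999.

\bibitem{FT} G.~Fellouris and A.~G. Tartakovsky, ``Multichannel sequential detection, Part I: Non-i.i.d. data,'' arXiv:1601.03379, 2016.

\bibitem{Tar} A.~G. Tartakovsky, ``Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models,'' arXiv:2405.00928, 2024.

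\bibitem{Wei} J.~Weibel, ``Ergodic theorem for branching Markov chains indexed by trees with arbitrary shape,'' \emph{J. Appl. Probab.}, vol.~62, no.~3, pp.~1089--1104, 2025.

\bibitem{Gor} M.~I. Gordin, ``The central limit theorem for stationary processes,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~188, pp.~739--741, 1969.

\bibitem{GO} P.~W. Glynn and D.~Ormoneit, ``Hoeffding's inequality for uniformly ergodic Markov chains,'' \emph{Statist. Probab. Lett.}, vol.~56, pp.~143--146, 2002.

\bibitem{Mou} G.~V. Moustakides, ``Extension of Wald's first lemma to Markov processes,'' \emph{J. Appl. Probab.}, vol.~36, no.~1, pp.~48--59, 1999.

\bibitem{Set} A.~Sethi, K.~S. Sagar, S.~Agrawal, D.~Basu, and P.~N. Karthik, ``Asymptotically optimal sequential testing with Markovian data,'' arXiv:2602.17587, 2026.

\bibitem{Azu} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.

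\bibitem{CL} Y.~S. Chow and T.~L. Lai, ``Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings,'' \emph{Trans. Amer. Math. Soc.}, vol.~208, pp.~51--72, 1975.

\end{thebibliography}

\end{document}
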